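# Survivable Bottleneck Steiner Network with Bounded Number of Steiner Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite metric space whose points are terminals and Steiner vertices, with a cost for each Steiner vertex, a budget $k$, and a requirement $r(u,v)$ for each pair of terminals. We seek a network that has $r(u,v)$ internally vertex-disjoint paths between every two terminals $u,v$, uses Steiner vertices of total cost at most $k$, and minimizes the length of its longest edge. We give a polynomial-time 6-approximation algorithm. The ratio does not depend on the requirements, and the budget is never exceeded.

When $k$ Steiner points may be placed anywhere in a fixed finite-dimensional normed space, we obtain ratio $4+\varepsilon$. When all requirements equal 2 and there are at least three terminals, we obtain ratio 3 in finite metric spaces and $5/2$ in any normed space. The algorithms for normed spaces run in time polynomial in $k$ and the input size.

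## 1 Introduction

Let $V=R\cup S$ consist of a set $R$ of *terminals* and a disjoint set $S$ of *Steiner vertices*. Let $d$ be a symmetric, non-negative distance function on $V$ that satisfies the triangle inequality. Each Steiner vertex $y$ has a cost $c(y)\ge 0$, and each pair of terminals has an integer requirement $r(u,v)\ge 0$. We assume that some requirement is positive.

A *Steiner network* is a simple graph on $R\cup S'$, for some $S'\subseteq S$, that contains $r(u,v)$ internally vertex-disjoint paths between every two terminals $u,v$. It is a *$k$-SN* if $c(S')\le k$, and its *bottleneck* is the length of its longest edge. The *$k$-Bottleneck Steiner Network* ($k$-BSN) problem asks for a $k$-SN of minimum bottleneck. In the *geometric version*, the terminals are distinct points of a normed space, and at most $k$ Steiner points may be placed anywhere, possibly at coinciding locations.

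The case of unit costs and $r\equiv 1$ is the $k$-bottleneck Steiner tree problem. Abu-Affash, Carmi and Katz [1] gave a 2-approximation algorithm for it, and proved that ratio $2-\varepsilon$ is NP-hard to achieve. Wang and Du [19] had earlier obtained ratio 2 in the Euclidean and rectilinear planes.

A tree does not survive even one failure, and this has motivated the study of higher requirements. Brazil, Ras and Thomas [2] and Ras [16] gave exact algorithms in the plane for constant $k$. Brazil, Ras, Thomas and Xu [3] showed that the case $r\equiv2$ is NP-hard to approximate within $2^{1/p}-\varepsilon$ in the $\ell_p$ plane. They asked whether the algorithm of Wang and Du, which subdivides the edges of a graph on the terminals, has a 2-connected analogue. For unit costs and $r\equiv 2$, squaring an approximate tree gives ratio 4, but the ratio obtained from powers of a tree grows linearly with the requirement. We are not aware of an earlier ratio that is independent of the requirements, even in the plane.

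One may instead fix the bottleneck and minimize the cost. This problem contains vertex-connectivity survivable network design, so it cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms [15]. Its geometric version is studied in [6, 12, 14].

In this paper, we show that relaxing the bottleneck by a constant factor removes this hardness. Section 2 gives a 6-approximation algorithm for the $k$-BSN problem with arbitrary requirements and costs. Section 3 gives ratio $4+\varepsilon$ for the geometric version in fixed dimension. Section 4 treats $r\equiv2$ with at least three terminals, and gives ratio 3, or $5/2$ in the geometric version. The last algorithm only subdivides edges, so it is an analogue of the kind asked for in [3], with ratio $5/2$ in place of 2. The lower bound of 2 from [1] applies to the $k$-BSN problem, and we do not close the gap between 2 and 6.

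Several ingredients come from earlier work. The threshold scheme is that of Hochbaum and Shmoys [10], as in [1]. Grouping fractional mass into unit bundles is standard in fault-tolerant facility location [8]. Chuzhoy and Khanna [5] reduced vertex connectivity to element connectivity by a different method, at a loss of $O((\max r)^3\log n)$ in cost. Replacing Steiner components by cycles of capacity $1/2$ is taken from Cohen and Nutov [6], who build on [14] and treat requirements up to 2. Our main new step is a reduction to a single element-connectivity instance whose fractional optimum is only half of the remaining budget.

## 2 6-Approximation Algorithm

For $\lambda\ge0$, let $G_\lambda$ be the graph on $V$ containing all edges of length at most $\lambda$. Let $N(u)$ be the neighborhood of $u$ in $G_\lambda$, and put $N[u]=N(u)\cup\{u\}$. Two terminals are *far* if their distance exceeds $\lambda$. We write $\rho(u)=\max_v r(u,v)$, and $x(X)=\sum_{y\in X}x_y$ for a vector $x$.

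We describe a procedure that, given $\lambda$, has one of two outcomes:

(i) it returns a $k$-SN with bottleneck at most $6\lambda$, or

(ii) it certifies that no $k$-SN has bottleneck at most $\lambda$.

The procedure and its analysis use three known results. Let $H$ be a graph with edge costs $\gamma\ge0$, and let $f$ assign integer requirements to the pairs of a set $T\subseteq V(H)$. The *cut program* minimizes $\sum_e\gamma(e)z_e$ subject to $0\le z_e\le 1$ and

$$z(A,B)\ \ge\ f(s,t)-|X| \tag{1}$$

for all $s,t\in T$ and all partitions $(A,X,B)$ of $V(H)$ with $s\in A$ and $t\in B$. Here $z(A,B)$ is the sum of $z_e$ over the edges between $A$ and $B$. The *element program* keeps only the constraints with $X\cap T=\emptyset$. Paths are *element-disjoint* if they share no edge and no vertex outside $T$.

**Theorem 1 (Fleischer, Jain and Williamson [7], extending Jain [11])**

*(a) If the element program is feasible, one can find in polynomial time a subgraph, of cost at most twice its optimum, with $f(s,t)$ element-disjoint paths between all $s,t\in T$.*

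*(b) If $f\le2$, the same holds for the cut program and internally vertex-disjoint paths.*

**Lemma 2 (Chekuri and Korula [4], extending [9])** *An edge with both ends outside $T$ can be either deleted or contracted so that, for every pair in $T$, the maximum number of element-disjoint paths is unchanged.*

**Lemma 3 (Sekanina [17], Karaganis [13])** *The vertices of a connected graph can be ordered cyclically so that consecutive vertices are at most three edges apart.*

**The relaxation.** Let $LP(\lambda)$ be the problem of minimizing $c\cdot x=\sum_{y\in S}c(y)x_y$ over $x\in[0,1]^V$, subject to the following constraints:

- $x_u=1$ and $x(N(u))\ge\rho(u)$ for every terminal $u$;
- $x(X)\ge r(u,v)$ for every far pair $u,v$ and every $X\subseteq V\setminus\{u,v\}$ that separates $u$ from $v$ in $G_\lambda$.

A violated constraint can be found by minimum cut computations, so a rational optimum can be computed in polynomial time. The characteristic vector of the vertex set of a Steiner network in $G_\lambda$ satisfies all the constraints. This gives the certificate for (ii).

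**Observation 1** *If some $k$-SN has bottleneck at most $\lambda$, then $LP(\lambda)$ has a solution of cost at most $k$.*

We now round a rational solution $x$ without increasing its cost.

**Bundles.** Let $x'$ initially be the restriction of $x$ to $S$. While some terminal $w$ has $x'(N(w)\cap S)\ge1$, we do the following. List the vertices of $N(w)\cap S$ with positive $x'$-value by non-decreasing cost, and let $q$ be the first. Remove exactly one unit of mass from $x'$, exhausting each vertex of the list before moving to the next. The removed vector $b_q$ is a *bundle*, and $q$ is its *representative*.

Since $x'_q\le1$, all the mass of $q$ is removed. Hence the representatives are distinct, and there are at most $|S|$ iterations. From now on, $x'$ denotes the final vector.

Let $Q$ be the set of representatives. The vertices of $F=R\cup Q$ are *fixed*, and those of $Y=\{y\in S:x'_y>0\}$ are *optional*. These two sets are disjoint. For a terminal $u$, let $b_u$ be a unit mass at $u$. For an optional vertex $y$, let $b_y$ be a mass of $x'_y$ at $y$. The construction has the following properties.

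**Observation 2**

*(a) $x=\sum_{q\in F\cup Y}b_q$.*

*(b) $c(Q)\le c\cdot x-c\cdot x'$.*

*(c) $x'(N(u)\cap S)<1$ for every terminal $u$.*

*(d) If $q\in F$ and $b_q(y)>0$, then $d(q,y)\le\sigma\lambda$, where $\sigma=2$.*

We keep $\sigma$ as a parameter, because Section 3 uses $\sigma=1$.

For a terminal $u$, let $F(u)=\{q\in F:b_q(N[u])>0\}$. All vertices of $F(u)$ are within distance $(\sigma+1)\lambda$ of $u$, and no terminal that is far from $u$ belongs to $F(u)$. By (a) and (c),

$$|F(u)|\ \ge\ \sum_{q\in F}b_q(N[u])\ >\ x(N[u])-1\ \ge\ \rho(u). \tag{2}$$

**The auxiliary graph.** For each terminal $u$, create a new vertex $\hat u$, called its *port*. The graph $H$ consists of the ports and the vertices of $F\cup Y$. The port $\hat u$ is adjacent to the vertices of $F(u)$, and two vertices of $F\cup Y$ are adjacent if their distance is at most $6\lambda$. The cost $\gamma(e)$ of an edge is half the total cost of its optional endpoints.

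We take $T$ to be the set of ports, with $f(\hat u,\hat v)=r(u,v)$ for far pairs and $f(\hat u,\hat v)=0$ otherwise. Thus element-disjoint paths may share ports, but they may not share terminals.

**Lemma 4** *Let $J$ be a graph on the ports and a set $U\supseteq F$ of points. Suppose that the neighbors of each port $\hat u$ lie in $F(u)$, that all edges within $U$ have length at most $(2\sigma+2)\lambda$, and that every two ports are joined by $f(\hat u,\hat v)$ element-disjoint paths. Then the graph on $U$ containing all edges of length at most $(2\sigma+2)\lambda$ is a Steiner network.*

**Proof.** Let $u,v$ be terminals, and put $r=r(u,v)$. Suppose first that $d(u,v)\le\lambda$. By (2), the set $F(u)\setminus\{u,v\}$ has at least $r-1$ vertices, and each is within distance $(\sigma+2)\lambda$ of both $u$ and $v$. Together with the edge $uv$, they give $r$ paths.

Now suppose that $u,v$ are far. Take $r$ element-disjoint paths from $\hat u$ to $\hat v$ in $J$, and omit the ports from them. Two neighbors of a port $\hat w$ both lie in $F(w)$, so their distance is at most $(2\sigma+2)\lambda$. We therefore obtain non-empty, vertex-disjoint paths $P_1,\dots,P_r$ in the graph on $U$. Each starts in $F(u)$ and ends in $F(v)$, so none starts at $v$ or ends at $u$.

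We turn each $P_j$ into a path between $u$ and $v$.

- If it contains both $u$ and $v$, take the subpath between them.
- If it contains only $u$, take the part from $u$ onward and append $v$.
- If it contains only $v$, take the part up to $v$ and prepend $u$.
- If it contains neither, prepend $u$ and append $v$.

The interiors of the resulting paths are disjoint. An empty interior is possible only in the first case, which occurs for at most one $j$. Hence the $r$ paths are distinct. □

It remains to bound the optimum of the element program on $H$. The following construction is used only in the analysis.

Choose a positive integer $M$ such that all the numbers $Mb_q(y)$ are integers. For each $q\in F\cup Y$ and $y\in V$, create $Mb_q(y)$ *tokens* with *owner* $q$ and *position* $y$. A token is fixed or optional according to its owner. There are $Mx_y$ tokens at position $y$, and each vertex owns at most $M$ tokens. The tokens positioned at a terminal are exactly the $M$ tokens that it owns.

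Let $\Gamma$ be the following graph on the tokens and the ports. Two tokens are adjacent if their positions are within distance $\lambda$. The port $\hat u$ is adjacent to the fixed tokens positioned in $N[u]$.

**Lemma 5** *For every far pair $u,v$, the graph $\Gamma$ contains $Mr(u,v)$ element-disjoint paths between $\hat u$ and $\hat v$.*

**Proof.** No two ports are adjacent. By Menger's theorem, it suffices to show that $\hat u$ and $\hat v$ remain connected after deleting any set $Z$ of fewer than $Mr(u,v)$ tokens.

If $Z$ contains all $M$ tokens at $u$, replace them by the optional tokens positioned in $N(u)$. By Observation 2(c), there are fewer than $M$ of these. Do the same for $v$, and call the resulting set $Z'$. Then $|Z'|\le|Z|$, and every token of $Z\setminus Z'$ is positioned at $u$ or $v$.

Let $X$ be the set of vertices of $V\setminus\{u,v\}$ at which no token outside $Z'$ is positioned. Then $x(X)\le|Z'|/M<r(u,v)$, so $G_\lambda-X$ contains a path $u,y_1,\dots,y_\ell,v$. Since $u,v$ are far, $\ell\ge1$. Choose a token $t_i\notin Z'$ at each $y_i$. These tokens form a path in $\Gamma-Z$.

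If some token at $u$ is outside $Z$, it is adjacent to both $\hat u$ and $t_1$. Otherwise, $Z'$ contains all optional tokens positioned in $N(u)$, so $t_1$ is fixed and adjacent to $\hat u$. The same argument connects $t_\ell$ to $\hat v$. □

Apply Lemma 2 to $\Gamma$ until every remaining edge is incident to a port. The contracted vertices correspond to disjoint sets $K_1,K_2,\dots$ of tokens, each connected in $\Gamma$. Discard the sets that are adjacent to fewer than two ports, so that each remaining set contains a fixed token. By Lemma 5, the following holds.

**Observation 3** *If $u,v$ are far and the ports are split into two classes that separate $\hat u$ from $\hat v$, then at least $Mr(u,v)$ of the sets $K_i$ are adjacent to ports of both classes.*

For each $i$, we build a multigraph $D_i$ on $K_i$ and its adjacent ports. First, take two copies of every edge of $\Gamma$ that joins two fixed tokens of $K_i$, or joins a port to a token of $K_i$.

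Next, consider each connected component $C$ of the subgraph of $\Gamma$ induced by the optional tokens of $K_i$. Order its tokens cyclically according to Lemma 3. Insert each fixed token of $K_i$ that has a neighbor in $C$ exactly once, between one such neighbor and the next optional token. Add the resulting cycle, the *tour* of $C$, to $D_i$. Here and below, a cycle on two vertices is a doubled edge. The steps of a tour satisfy the following bounds.

| Step | Distance between positions | Distance between owners |
|---|---|---|
| optional to optional | $3\lambda$ | $3\lambda$ |
| optional to fixed | $\lambda$ | $(\sigma+1)\lambda$ |
| fixed to fixed | $2\lambda$ | $(2\sigma+2)\lambda$ |
| fixed to optional | $4\lambda$ | $(\sigma+4)\lambda$ |

The doubled edges between fixed tokens also satisfy the bounds in the third row. The multigraph $D_i$ is connected, all its degrees are even, and every optional token has degree exactly 2.

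Let $E_i$ be obtained from $D_i$ by replacing each token with its owner and deleting loops. Then $E_i$ is also connected with even degrees. Since $\sigma=2$, the table shows that all its edges belong to $H$.

**Lemma 6** *The optimum of the element program on $H$ is at most $\frac1{2M}\sum_i\gamma(E_i)$.*

**Proof.** Let $n_e$ be the total multiplicity of the edge $e$ in the multigraphs $E_i$. We first show that the values $n_e/(2M)$ satisfy (1).

Consider a partition $(A,X,B)$ with no port in $X$, and a far pair with $\hat u\in A$ and $\hat v\in B$. By Observation 3, at least $Mr(u,v)$ of the multigraphs meet both $A$ and $B$. At most $M|X|$ of them meet $X$, because a vertex owns at most $M$ tokens. Each of the others is connected, has even degrees, and lies in $A\cup B$, so it has at least two edges between $A$ and $B$. Thus $n(A,B)\ge2M(r(u,v)-|X|)$.

Now put $z_e=\min\{1,n_e/(2M)\}$. Suppose that $z$ violates a constraint of the element program, and choose a violated constraint with $|X|$ maximum. By the previous paragraph, some edge $e$ between $A$ and $B$ has $z_e=1$. At least one endpoint of $e$ is not a port, and we move it to $X$. The left side of (1) decreases by at least 1 and the right side by exactly 1. The new constraint is still violated, a contradiction. □

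**Lemma 7** *In polynomial time, one can find a Steiner network with cost at most $c\cdot x$ and bottleneck at most $6\lambda$.*

**Proof.** An optional vertex $y$ owns $Mx'_y$ tokens, each of degree 2, and it contributes $c(y)/2$ to the cost of each incident edge. Hence $\sum_i\gamma(E_i)\le M(c\cdot x')$. By Lemma 6 and Theorem 1(a), we can find a subgraph $J$ of $H$ that meets the requirements $f$ and has $\gamma(J)\le c\cdot x'$.

Repeatedly delete from $J$ optional vertices of degree at most 1. This destroys no path between ports. Let $Y'$ be the set of remaining optional vertices. Each has degree at least 2, so $c(Y')\le\gamma(J)$. By Observation 2(b), $c(Q\cup Y')\le c\cdot x$. Lemma 4, with $U=F\cup Y'$, completes the proof. □

The whole algorithm is as follows.

**Algorithm 1** $BSN(R,S,d,c,r,k)$

1. **for** each pairwise distance $\lambda$, in increasing order, **do**
2. &emsp;**if** $LP(\lambda)$ has a solution $x$ with $c\cdot x\le k$ **then**
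3. &emsp;&emsp;form the bundles and construct $H$
4. &emsp;&emsp;compute $J\subseteq H$ by Theorem 1(a)
5. &emsp;&emsp;prune the optional vertices of degree at most 1, leaving $Y'$
6. &emsp;&emsp;**return** the subgraph of $G_{6\lambda}$ induced by $F\cup Y'$
7. report that no $k$-SN exists

The optimal bottleneck $\lambda^*$ is a pairwise distance, so by Observation 1 the algorithm stops at some $\lambda\le\lambda^*$. Together with Lemma 7, this proves our main result.

**Theorem 8** *The $k$-BSN problem, with arbitrary requirements and non-negative costs in any finite metric space, has a polynomial-time 6-approximation algorithm.*

## 3 $(4+\varepsilon)$-Approximation Algorithm in Fixed Dimension

We turn to the geometric version in $\mathbb R^h$, with $h$ and the norm fixed. In this section and the next, we assume that distances can be computed and compared in polynomial time. The freedom to place Steiner points helps in two ways: a representative can be placed at the center of its bundle, and the other Steiner points can be spaced evenly along edges.

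**Lemma 9** *Let $S$ be a finite multiset of points with unit costs, let $\lambda>0$, and let $x$ be a rational solution of $LP(\lambda)$. In polynomial time, one can place at most $x(S)$ Steiner points in the space and obtain a Steiner network with bottleneck at most $4\lambda$.*

**Proof.** Form the bundles as before, but let the representative of a bundle formed at $w$ be a new point at the location of $w$. Observation 2 now holds with $\sigma=1$, and $|Q|=x(S)-x'(S)$.

Let $H'$ consist of the ports, their edges to the sets $F(u)$, and a complete graph on $F$. Edges at ports have cost 0. An edge $pq$ within $F$ has cost

$$\gamma(pq)=\max\{0,\lceil d(p,q)/(4\lambda)\rceil-1\}.$$

Construct the multigraphs $D_i$ and $E_i$ as before, except that each tour skips its optional tokens. They remain connected with even degrees, and each $E_i$ lies in $H'$. Hence the proof of Lemma 6 applies to $H'$.

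Suppose that a step between fixed tokens skips $m\ge0$ optional tokens. By the table, its positions are within distance $(3m+2)\lambda$, so its owners are within distance $(3m+4)\lambda\le4(m+1)\lambda$. The step therefore costs at most $m$. The doubled edges taken from $\Gamma$ cost 0. Thus $\sum_i\gamma(E_i)$ is at most the number of optional tokens, which is $Mx'(S)$.

Theorem 1(a) now gives a subgraph of $H'$ that meets the requirements $f$ and costs at most $x'(S)$. Subdivide each of its edges $e$ by $\gamma(e)$ evenly spaced new points. Element-disjoint paths remain element-disjoint, so Lemma 4 applies with $\sigma=1$. The number of Steiner points is at most $|Q|+x'(S)=x(S)$. □

To choose $S$, suppose that $\lambda^*\le\lambda$. We may assume that every component of an optimal network contains a terminal. Then each of its Steiner points is within distance $k\lambda$ of a terminal.

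Take a grid of side $\Theta(\varepsilon\lambda)$ that has a point within distance $\varepsilon\lambda$ of every point of the space. Let $S$ contain $k$ copies of each grid point within distance $(k+\varepsilon)\lambda$ of a terminal, so that $|S|=O(|R|\,k\,(k/\varepsilon)^h)$. Moving the optimal Steiner points to the grid shows that $LP((1+2\varepsilon)\lambda)$ has a solution of cost at most $k$. Lemma 9 then gives a $k$-SN with bottleneck at most $4(1+2\varepsilon)\lambda$.

Let $\delta$ and $\Delta$ be the smallest and largest distances between terminals. In any $k$-SN, some two terminals are joined by a path of at most $k+1$ edges, so $\lambda^*\ge\delta/(k+1)$. Moving all Steiner points to one terminal shows that $\lambda^*\le\Delta$. We try the values $\lambda=(1+\varepsilon)^i\delta/(k+1)$, for $i=0,1,\dots$, up to $(1+\varepsilon)\Delta$. If a $k$-SN exists, the first success occurs at some $\lambda\le(1+\varepsilon)\lambda^*$. Rescaling $\varepsilon$ gives the following.

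**Theorem 10** *For every fixed $\varepsilon>0$ and every fixed finite-dimensional normed space, the geometric $k$-BSN problem with arbitrary requirements has a $(4+\varepsilon)$-approximation algorithm that runs in time polynomial in $k$ and the input size.*

## 4 Approximation Algorithms for 2-Connectivity

In this section, $r\equiv2$ and $|R|\ge3$. Theorem 1(b) applies directly with $T=R$ and $f\equiv 2$, so bundles and ports are not needed.

Let $G^*$ be a $k$-SN with bottleneck $\lambda$. Every two terminals lie in a common block of $G^*$. By the Helly property for subtrees of the block tree, one block contains all the terminals, so we may assume that $G^*$ is 2-connected.

In a 2-connected graph with at least four vertices, each edge can be either deleted or contracted while preserving 2-connectivity [18]. Apply this to edges between Steiner vertices, merging parallel edges, until no such edge remains. Then delete further edges to obtain a minimally 2-connected graph $G'$.

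Each Steiner vertex of $G'$ corresponds to a connected set $C_i$ of Steiner vertices of $G^*$, and these sets are disjoint. Let $U_i\subseteq R$ be its neighborhood in $G'$. We call $(C_i,U_i)$ a *part*. Each edge $uv$ of $G'$ between terminals also defines a part, namely $(\emptyset,\{u,v\})$.

The next lemma is a variant of [6, Theorem 5] in which the cycles may visit their vertices in any order.

**Lemma 11** *For each part, let $Z_i$ be any cycle with $U_i\subseteq V(Z_i)\subseteq U_i\cup C_i$. Let $n_e$ be the total multiplicity of $e$ in these cycles. Then $z_e=\min\{1,n_e/2\}$ is feasible for the cut program in any graph containing the edges of the cycles.*

**Proof.** Consider a partition $(A,X,B)$ with terminals in both $A$ and $B$. We may assume that $|X|\le1$. Call a part *crossing* if it has terminals in both $A$ and $B$. The cycle of a crossing part has at least one edge between $A$ and $B$, and at least two if it avoids $X$. We first show that $n(A,B)/2\ge2-|X|$.

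If $X$ contains no terminal, there are at least two crossing parts, because $G'$ has no cut vertex and no bridge. At most $|X|$ of their cycles meet $X$, and the inequality follows.

If $X=\{t\}$ for a terminal $t$, there is a crossing part, because $G'-t$ is connected. The inequality can fail only if this part is unique and contains $t$. The part then has at least three terminals, so it comes from a Steiner vertex $s$ of $G'$, and $\{s,t\}$ separates $G'$. Each component of $G'-\{s,t\}$ is adjacent to both $s$ and $t$, so the edge $st$ is a chord of a cycle. Deleting it preserves 2-connectivity, contrary to the minimality of $G'$.

Truncating the values at 1 preserves the constraints with $|X|=1$, since their right side is 1. Suppose that $X=\emptyset$ and that an edge $pq$ between $A$ and $B$ is truncated. Both its ends are terminals, since a Steiner vertex has total degree at most 2 in the cycles. As $|R|\ge3$, one side, say that of $p$, contains another terminal. The constraint obtained by moving $p$ to $X$ gives value at least 1 on edges other than $pq$. Adding $z_{pq}=1$ gives $z(A,B)\ge2$. □

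**Finite metric spaces.** Give each edge of $G_{3\lambda}$ half the total cost of its Steiner endpoints. By Lemma 3, each $Z_i$ can be chosen as a cycle in $G_{3\lambda}$ through all of $U_i\cup C_i$. Each Steiner vertex lies on at most one cycle, so Lemma 11 shows that the optimum of the cut program is at most $k/2$.

The algorithm finds the smallest pairwise distance $\lambda$ for which this optimum is at most $k/2$, so $\lambda\le\lambda^*$. It applies Theorem 1(b) and repeatedly deletes Steiner vertices of degree at most 1. As in Lemma 7, the remaining Steiner vertices cost at most $k$. The bottleneck is at most $3\lambda^*$.

**Normed spaces.** For $\mu>0$, give each edge $uv$ of the complete graph on $R$ the cost $\gamma_\mu(uv)=\lceil d(u,v)/\mu\rceil-1$.

**Lemma 12** *For $\mu=5\lambda/2$, each part $(C_i,U_i)$ has a cycle on $U_i$ of cost at most $|C_i|$.*

**Proof.** If $C_i=\emptyset$, the doubled edge has cost 0. Otherwise, put $m=|C_i|$ and attach each terminal of $U_i$ to one of its neighbors in $C_i$. Take a spanning tree of $G^*[C_i]$, and root it at a vertex with an attached terminal.

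Perform a depth-first walk of the tree, which returns to the root after $2(m-1)$ edges. List the terminals attached to a vertex of even depth at the first visit to that vertex. List those attached to a vertex of odd depth at the last visit. This list defines the cycle.

Suppose that the walk traverses $j$ edges between two cyclically consecutive terminals. Their distance is at most $(j+2)\lambda$, so this step costs at most $\lceil2(j+2)/5\rceil-1$. This quantity is at most $j/2$ for even $j$, at most $(j-1)/2$ for odd $j\ge3$, and equal to $(j+1)/2$ for $j=1$.

The steps with odd $j$ go alternately from even to odd depth and from odd to even depth, so the two kinds are equally many. After its last visit to a vertex of odd depth, the walk moves to the parent, which has already been visited. Hence a step from odd to even depth has $j\ge3$, unless it is the step that closes the cycle. The terms $\pm1/2$ therefore sum to at most 1, and the cost of the cycle is at most $(m-1)+1=m$. □

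By Lemmas 11 and 12, for $\mu^*=5\lambda^*/2$ the cut program has a solution of cost at most $k/2$ that uses only edges of cost at most $k$. Consider the candidate values $d(u,v)/j$, where $u,v$ are distinct terminals and $1\le j\le k+1$. Lowering $\mu^*$ to the largest candidate not exceeding it leaves the costs of these edges unchanged.

The algorithm finds the smallest candidate $\mu$ for which the optimum of the cut program is at most $k/2$, so $\mu\le\mu^*$. Theorem 1(b) gives a 2-connected graph on $R$ of cost at most $k$. Subdividing each edge $e$ by $\gamma_\mu(e)$ evenly spaced points gives a $k$-SN with bottleneck at most $\mu$. We have proved the following.

**Theorem 13** *Suppose that $r\equiv2$ and that there are at least three terminals. The $k$-BSN problem with non-negative costs has a polynomial-time 3-approximation algorithm. Its geometric version, in any normed space, has a $5/2$-approximation algorithm that runs in time polynomial in $k$ and the input size.*
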